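# Rates without strictness for accretive variational inequalities and Mann's iteration in $L^p$, $p\neq2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be an order interval, possibly the whole space, in a real $L^p$ space with $1<p<\infty$ and $p\ne2$. For every solvable variational inequality on $C$ with a Lipschitzian accretive operator, we prove that the associated flow has speed $O(t^{-1/3})$, with a constant independent of the measure space. For a Lipschitzian pseudo-contraction of $C$ with a fixed point, $n$ Mann steps of a suitable size give residual $O(n^{-(q-1)/(2q)})$, where $q=\min\{p,2\}$. For $p>2$ this is $O(n^{-1/4})$, and sufficiently small steps of order $n^{-\kappa}$ give weak convergence whenever $1/4<\kappa\le1$. The exponent $1/3$ is the best one valid for all $p\ne2$, and both occurrences of $1/4$ are the best valid for all $p>2$.

**MSC:** 47H06; 47H09; 47H20; 47J25

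**Keywords:** asymptotic regularity; accretive operator; pseudo-contraction; Mann iteration; variational inequality

## 1 Introduction

In this paper $X=L^p(\Omega,\mu)$ is a real Lebesgue space over a $\sigma$-finite measure, with $1<p<\infty$. Put $p'=p/(p-1)$ and $q=\min\{p,2\}$, so that $X$ is $q$-uniformly smooth. The generalized duality mapping is $j_p(u)=\psi(u)$, where $\psi(s)=|s|^{p-2}s$.

The letter $C$ denotes an *order interval*, that is, a nonempty set $\{u\in X:u_-\le u\le u_+\}$ with $u_\pm:\Omega\to[-\infty,\infty]$ measurable. Examples are $X$ and its positive cone. Truncation is a sunny nonexpansive retraction $Q_C$ of $X$ onto $C$.

A mapping $F:C\to X$ is *accretive* if $\langle Fx-Fy,\psi(x-y)\rangle\ge0$ for $x,y\in C$. A mapping $T:C\to C$ is a *pseudo-contraction* if $F=I-T$ is accretive. It is *$\lambda$-strict*, for $\lambda>0$, if
$$\langle Fx-Fy,j_q(x-y)\rangle\ge\lambda\|Fx-Fy\|^q .$$

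The variational inequality for $F$ asks for $z\in C$ with
$$\langle Fz,\psi(y-z)\rangle\ge0,\qquad y\in C. \tag{1.1}$$
Its solutions are the zeros of $A=F+N_C$, where $N_C(x)=\{n\in X:\langle n,\psi(y-x)\rangle\le0\text{ for all }y\in C\}$. The simplest methods for these problems are the flow
$$-\dot x(t)\in Ax(t),\qquad x(0)=x_0\in C, \tag{1.2}$$
and Mann's iteration
$$x_{n+1}=(1-t_n)x_n+t_nTx_n. \tag{1.3}$$

For nonexpansive $T$ and a constant step in $(0,1)$, the residual $\|x_n-Tx_n\|$ of a bounded Mann sequence is $O(n^{-1/2})$ in every normed space; see Cominetti *et al.* [1]. Marino and Xu [2] proved weak convergence of (1.3) for strict pseudo-contractions in Hilbert spaces. Guan *et al.* [3] combined a Mann step with a sunny nonexpansive retraction and a Meir-Keeler contraction in $q$-uniformly smooth spaces. They use the fact that $(1-t)I+tT$ is nonexpansive for $t$ below a bound, and this bound vanishes with $\lambda$.

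Strictness cannot be dropped in a Hilbert space. If $F$ is the rotation of the plane through a right angle, then (1.2) has constant speed and (1.3) moves away from the solution. A compact counterexample is given in [4]. The usual remedy is to change the scheme, by a second evaluation [5] or by an anchor [6].

Real $L^p$ spaces with $p\ne2$ are known to resist rotations. Glück [7] proved that their eventually norm continuous linear contraction semigroups converge strongly. Lemmens and van Gaans [8] proved that bounded orbits of nonexpansive maps are asymptotically periodic in finite-dimensional strictly convex spaces without a 1-complemented Euclidean plane. These theorems give no rate.

**Question 1** If $p\neq2$ and $F$ is only Lipschitzian and accretive, does (1.2) slow down at a polynomial rate that is independent of the dimension?

**Question 2** Does the unmodified iteration (1.3) have such a rate, and how slowly may its steps decrease?

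**Question 3** What are the best exponents that do not depend on $p$?

Theorem 3.1 answers Question 1 with the rate $t^{-1/3}$. Theorem 3.2 gives a rate and a step condition for (1.3). Theorem 3.3 settles Question 3 for the flow, and for (1.3) in the range $p>2$. We do not determine the best exponent for an individual $p$.

The main tool is a Lyapunov function of three trajectories (Lemma 3.1). Changing their pointwise ratios forces it to decrease, and this mechanism disappears exactly at $p=2$. Two ideas in its construction have precedents: minimizing sums of powers of distances [9], and altering a test vector on a measurable set, as in the study of the numerical index of real $L^p$ [10].

## 2 Preliminaries

We write $\lesssim$ for an inequality up to a factor depending only on $p$ (and on $\alpha$, where that parameter occurs). If $g:\mathbb R^k\to\mathbb R$ is a fixed function, positively homogeneous of degree $p-1$ and locally Lipschitz off the origin, then Hölder's inequality gives
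$$\|g(u)-g(v)\|_{p'}\lesssim\max\{\|u\|,\|v\|\}^{p-q}\|u-v\|^{q-1}. \tag{2.1}$$

Any measurable function lying between the minimum and the maximum of finitely many elements of $C$ belongs to $C$. Hence $n\in N_C(x)$ implies $n(y-x)\le0$ a.e. for each $y\in C$. If $F$ is accretive and $L$-Lipschitzian, then $A$ is m-accretive, because $u\in x+\lambda Ax$ is equivalent to $x=Q_C(u-\lambda Fx)$, which is solvable for $\lambda L<1$. Note that $Fx\in Ax$.

**Lemma 2.1** [11] *For such $F$, problem (1.2) has a unique Lipschitz solution $x(t)=S_tx_0$ in $C$, and $\|\dot x(t)\|\le\|Fx_0\|$ a.e. The maps $S_t$ form a semigroup of nonexpansive mappings.*

**Lemma 2.2** [12] *There is $C_q>0$, depending only on $p$, such that $\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+C_q\|y\|^q$ for $x,y\in X$.*

**Lemma 2.3** [13] *If $S:C\to C$ is nonexpansive, has a fixed point, and $S^{n+1}x-S^nx\to0$, then $S^nx$ converges weakly to a fixed point of $S$.*

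For $\mathbf x=(x_0,x_1,x_2)$ and $\mathbf a=(a_0,a_1,a_2)$ in $\mathbb R^3$, define
$$w(\mathbf x,\mathbf a)=(\max_i x_i-\min_i x_i)^{p-2}\,\bigl|(x_1-x_0)(a_2-a_0)-(x_2-x_0)(a_1-a_0)\bigr|,$$
with $w=0$ if $x_0=x_1=x_2$. Permuting the indices does not change $w$. For triples in $X$, put
$$W(\mathbf x,\mathbf a)=\int_\Omega w(\mathbf x,\mathbf a)\,d\mu,\qquad[\mathbf x]=\max_{i,j}\|x_i-x_j\|.$$

**Lemma 2.4** *Let $K\ge1$ be an integer, $I=[0,2K+2]$ and $f\in W^{1,p}(I)$. Put $g(b)=f(b+1)-f(b)$, $\gamma=p/(p+2p')$, $\mathcal N=\|f'\|_{L^p(I)}$ and*
$$\mathcal W=\int_{I^3}w\bigl((f(b_i))_i,(f'(b_i))_i\bigr)\,db_0\,db_1\,db_2 .$$
*Then*
$$|g(K+1)-g(K)|\lesssim\frac{|g(0)|+|g(2K+1)|}{K}+\mathcal W^{\gamma/p}\mathcal N^{1-\gamma}.$$

*Proof* We may assume that $m=\max f-\min f>0$. Choose $\lambda,c$ minimizing $E=\int_I|f'-\lambda f-c|$. Then $\int|g'-\lambda g|\le2E$.

If $\lambda\le0$, it follows that $|g(b)-e^{\lambda b}g(0)|\le2E$, and $e^{\lambda K}(1-e^\lambda)\le1/K$. If $\lambda>0$, the same argument applies backwards from $2K+1$. Since also $|g|\le m$,
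$$|g(K+1)-g(K)|\le\frac{|g(0)|+|g(2K+1)|}{K}+4\min\{E,m\}.$$

We have $|f(b)-f(b')|\le\mathcal N|b-b'|^{1/p'}$. So the sets $\{f\le\min f+m/4\}$ and $\{f\ge\max f-m/4\}$ each have measure at least $(m/4\mathcal N)^{p'}$. Take $b_0$ in the first and $b_1$ in the second. The determinant in $w$ is then
$$(f(b_1)-f(b_0))\,(f'(b_2)-\lambda' f(b_2)-c'),$$
with $\lambda',c'$ independent of $b_2$. Hence $m^{p-1}E\lesssim\int_Iw\,db_2$. Integrating in $b_0,b_1$ gives $\min\{E,m\}^{p+2p'}\lesssim\mathcal W\mathcal N^{2p'}$, which proves the lemma. □

The next lemma is used only for the lower bounds. It contrasts with the theorem of Langer and Maz'ya [14] that differential operators of order greater than two do not generate contraction semigroups on $L^p$, $p\ne2$.

**Lemma 2.5** *Let $1<p<2$, $2<\alpha<p+1$ and $\Phi(s)=|s|^{p/\alpha}\operatorname{sgn}s$. Let $D$ be the Fourier multiplier $|\xi|^\alpha$ on $\mathbb T_N=\mathbb R/2\pi N\mathbb Z$. Then, uniformly in $N$, every real trigonometric polynomial $u$ satisfies*
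$$\int|(\Phi\circ u)'|^\alpha\lesssim\langle Du,\psi(u)\rangle .$$

*Proof* Let $\Psi=\psi*\varphi$, where $\varphi\geq0$ is a mollifier. Then $k=\Psi'$ is nonnegative, and $k,k'$ are bounded. Put $a=hu'(x)$, $s=u(x)-u(x-h)$ and
$$\mathcal I(u)=\int_{\mathbb T_N}\int_0^\infty k(u(x))\,a(a-s)\,h^{-1-\alpha}\,dh\,dx .$$
The operator $u\mapsto\int_0^\infty[2hu'(x)-u(x+h)+u(x-h)]h^{-\alpha}dh$ has symbol $ic_\alpha|\xi|^{\alpha-1}\operatorname{sgn}\xi$ with $c_\alpha>0$. Integration by parts therefore gives
$$c_\alpha\langle Du,\Psi(u)\rangle=\mathcal I(u)+\mathcal I(u(-\,\cdot)). \tag{2.2}$$

Step 1. We prove a pointwise inequality. For real $u,s,a$ define
$$Y(u,s)=s\int_0^\infty\frac{k(u+s\tau)}{(1+\tau)^{\alpha}}\,d\tau,\qquad H(u,s)=\int_0^sY(u,\sigma)\,d\sigma,$$
and $R(u,a,s)=a(H_u+H_s)(u,s)-\alpha H(u,s)$. Integration by parts in $\tau$ shows that
$$Y_u+Y_s=\frac{\alpha Y}s-k(u),\qquad Y_u=-\alpha\int_0^\infty\frac{k(u)-k(u+s\tau)}{(1+\tau)^{\alpha+1}}\,d\tau. \tag{2.3}$$
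By the first identity, the $s$-derivative of $k(u)a(a-s)-R(u,a,s)$ is $\alpha(Y/s)(s-a)$. Since $Y/s\ge0$, the minimum is at $s=a$. Thus
$$k(u)a(a-s)\ge R(u,a,s)-R(u,a,a).$$

Step 2. We integrate this inequality. Along our polynomial,
$$\begin{aligned}
h^{-1-\alpha}R(u,a,s)&=(\partial_x+\partial_h)\bigl(h^{-\alpha}H(u,s)\bigr),\\
h^{-1-\alpha}R(u,a,a)&=\partial_h\bigl(h^{-\alpha}H(u,a)\bigr)+u'h^{-\alpha}H_u(u,a).
\end{aligned}$$
Integrate over $x\in\mathbb T_N$ and $h>\varepsilon$. There are no boundary terms at infinity, since $H(u,s)=O(s^2)$ and $\alpha>2$. The two terms at $h=\varepsilon$ differ by $O(\varepsilon^{3-\alpha})$, since $a-s=O(\varepsilon^2)$ and $Y(u,s)=O(s)$. Hence
$$\mathcal I(u)\ge-\int_{\mathbb T_N} u'\int_0^\infty H_u(u,hu')h^{-\alpha}\,dh\,dx
=-\int_{\mathbb T_N}\frac{(u')^2}{\alpha-1}\int_0^\infty Y_u(u,\sigma u')\sigma^{1-\alpha}\,d\sigma\,dx .$$
Insert the second identity of (2.3) and substitute $y=\sigma\tau|u'|$. The integrals converge absolutely because $2<\alpha<3$. Adding the reflected inequality and using (2.2), we get, for some $c'_\alpha>0$,
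$$\langle Du,\Psi(u)\rangle\ge c'_\alpha\int_{\mathbb T_N}|u'|^\alpha\int_0^\infty\frac{2k(u)-k(u+y)-k(u-y)}{y^{\alpha-1}}\,dy\,dx .$$

Step 3. The inner integral applies a positive multiple of the multiplier $|\xi|^{\alpha-2}$ to $k=(p-1)|\cdot|^{p-2}*\varphi$. For $0<\beta<1$, the Fourier transform of $|\cdot|^{-\beta}$ is a positive multiple of $|\xi|^{\beta-1}$. Both $2-p$ and $\alpha-p$ lie in $(0,1)$, so the inner integral is a positive multiple of $(|\cdot|^{p-\alpha}*\varphi)(u)$. As $\varphi$ shrinks to a point mass, Fatou's lemma gives
$$\int_{u\neq0}|u'|^\alpha|u|^{p-\alpha}\lesssim\langle Du,\psi(u)\rangle,$$
which is the assertion. □

## 3 Main results

From now on $p\ne2$. In Lemmas 3.1–3.3, $F:C\to X$ is accretive and $1$-Lipschitzian.

**Lemma 3.1** *There are $\rho_0\in(0,1]$ and $M_0$, depending only on $p$, such that for each $\rho\in(0,\rho_0]$ some $C^1$ function $\mathcal E:X^3\to[0,\infty)$ has the following properties, uniformly in $\rho$:*

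(i) $\mathcal E(\mathbf x)\lesssim[\mathbf x]^p$;

(ii) $|\mathcal E'(\mathbf x)\mathbf a-\mathcal E'(\hat{\mathbf x})\mathbf a|+|W(\mathbf x,\mathbf a)-W(\hat{\mathbf x},\mathbf a)|\lesssim\max\{[\mathbf x],[\hat{\mathbf x}]\}^{p-q}[\mathbf x-\hat{\mathbf x}]^{q-1}[\mathbf a]$;

(iii) *if $x_i\in C$ and $a_i\in Ax_i$ for $i=0,1,2$, then*
$$W(\mathbf x,\mathbf a)\le M_0\rho[\mathbf x]^p+\rho^{-2}\mathcal E'(\mathbf x)\mathbf a .$$

*Proof* Step 1. We construct the function. For $\theta\in[\frac18,\frac58]$ and real variables, put
$$G^0=\frac1p\left[\frac{|y_1-x_0|^p}{\theta^{p-1}}+\frac{|x_1-y_1|^p}{(1-\theta)^{p-1}}+2^{p-1}|y_2-x_0|^p+2^{p-1}|x_2-y_2|^p\right],$$
$$G=G^0+\frac{\rho^{2-p}}p|y_1-y_2|^p,\qquad e_\theta(\mathbf x)=\min_{y_1,y_2}G .$$
The minimizer is unique, and by truncation its coordinates lie between $\min x_i$ and $\max x_i$.

The minimizer is also $1$-Lipschitz in $\mathbf x$ for the maximum norm. Otherwise, after possibly exchanging $\mathbf x$ and $\hat{\mathbf x}$, the larger difference $y_j-\hat y_j$ would exceed every $x_i-\hat x_i$. Then $\partial_{y_j}G$ would be strictly larger at $(\mathbf x,y)$ than at $(\hat{\mathbf x},\hat y)$, although both vanish.

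The convex function $e_\theta$ is therefore $C^1$, with $\partial_{x_i}e_\theta=\partial_{x_i}G^0$ at the minimizer. These three derivatives sum to zero. Let $\mathcal E_\theta(\mathbf x)=\int_\Omega e_\theta(\mathbf x)\,d\mu$. We take for $\mathcal E$ a sufficiently large multiple, depending only on $p$, of the sum of
$$\int_{1/8}^{5/8}\mathcal E_\theta(\mathbf x)\,d\theta+\frac1p\|x_1-x_0\|^p$$
over the six permutations of $\mathbf x$. The choice $y_1=y_2=x_0$ gives (i). Translation invariance, the Lipschitz bound for the minimizer and (2.1) give (ii).

Now fix $x_i\in C$ and $a_i\in Ax_i$. Apply accretivity of $A$ to each of the five differences in $G$ and add. For all $y_1,y_2\in C$ this gives
$$\int_\Omega\Bigl(\sum_ia_i\,\partial_{x_i}G+(Fy_1)\,\partial_{y_1}G+(Fy_2)\,\partial_{y_2}G\Bigr)d\mu\ge0. \tag{3.1}$$
In particular $\mathcal E_\theta'(\mathbf x)\mathbf a\ge0$.

Step 2. We study the scalar problem with $\mathbf x=(0,1,\phi)$. Let $P(u,\phi)$ be the minimum of $G^0$ subject to $y_1-y_2=u$, attained at $y(u)$. At $u=0$, $\phi=2\theta$ we have $y(u)=(\theta,\theta)$, and none of the four differences in $G^0$ vanishes. So $P$ and $y$ are smooth near this point, uniformly in $\theta$, and $k=P_{uu}(0,2\theta)$ is positive. Moreover, $P_u(\theta-\phi/2,\phi)=0$.

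Suppose that
$$\theta-\phi/2=\rho\eta,\qquad1\le|\eta|\le2 .$$
For small $\rho$ and $|u|\le5\rho$, it follows that $y(u)\in[0,1]^2$ and
$$P_u=k(u-\rho\eta)+O(\rho^2),\qquad P_{u\phi}=k/2+O(\rho). \tag{3.2}$$
At $y(u)$ we have $\partial_{y_1}G=-\partial_{y_2}G=f(u)$, where $f(u)=P_u+\rho^{2-p}\psi(u)$.

Put $\chi(\xi)=k\xi+\psi(\xi)$, whose inverse is $k^{-1}$-Lipschitz. Then $f(\rho\xi)/\rho=\chi(\xi)-k\eta+O(\rho)$ for $|\xi|\le5$. Hence there are $u_0,u_1\in[-5\rho,5\rho]$ with
$$f(u_0)=0,\qquad f(u_1)=-f(0)=O(\rho),$$
$$u_1-2u_0=\rho\bigl(\chi^{-1}(2k\eta)-2\chi^{-1}(k\eta)\bigr)+O(\rho^2).$$
The point $y(u_0)$ is the minimizer of $G$.

Here we use $p\ne2$: we have $\chi(2\xi)-2\chi(\xi)=(2^{p-1}-2)\psi(\xi)\neq0$ for $\xi\ne0$. By compactness in $(\theta,\eta)$, for small $\rho$,
$$|u_1-2u_0|\gtrsim\rho,\qquad\operatorname{sgn}(u_1-2u_0)=\operatorname{sgn}\bigl((2-p)\eta\bigr). \tag{3.3}$$

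Step 3. We return to functions on $\Omega$. Put
$$v=x_1-x_0,\quad\phi=\frac{x_2-x_0}v,\quad a=a_1-a_0,\quad b=a_2-a_0-\phi a .$$
On $\Omega_0=\{v\ne0,\ \frac12\le\phi\le1\}$ we have $w(\mathbf x,\mathbf a)=|v|^{p-1}|b|$. Choose a measurable sign $\varsigma$ with $\varsigma(2-p)vb\le0$, and let
$$E_\theta=\{\omega\in\Omega_0:\ \rho\le\varsigma(\theta-\phi/2)\le2\rho\}.$$

On $E_\theta$, let $g(u)$ be the value of $\sum_ia_i\partial_{x_i}G$ at $y_j=x_0+vy_j(u)$. Translation invariance and Euler's identity for $G^0$ give
$$g(u)=\psi(v)\bigl[bP_\phi+a(pP-uP_u)\bigr].$$
The $u$-derivative of $pP-uP_u$ is $O(\rho)$. So (3.2), (3.3) and the choice of $\varsigma$ yield, for small $\rho$,
$$g(u_1)+g(0)-2g(u_0)\le-c\rho|v|^{p-1}|b|+O(\rho^2)|v|^{p-1}|a|, \tag{3.4}$$
where $c>0$ depends only on $p$.

Define $y_j^+=x_0+vy_j(u_1)$ and $y_j^-=x_0+vy_j(0)$ on $E_\theta$. Off $E_\theta$, let both equal the minimizer of $G$. These functions belong to $C$. Add (3.1) for $y^+$ and for $y^-$. Because $f(u_1)=-f(0)$, the terms containing $F$ combine to
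$$\bigl\langle(Fy_1^+-Fy_1^-)-(Fy_2^+-Fy_2^-),\ \psi(v)f(u_1)1_{E_\theta}\bigr\rangle .$$
Since $|y_j^+-y_j^-|\lesssim\rho|v|1_{E_\theta}$ and $F$ is $1$-Lipschitzian, this is $O(\rho^2)\int_{E_\theta}|v|^p$. With (3.4) we obtain
$$\rho\int_{E_\theta}w\lesssim\mathcal E'_\theta(\mathbf x)\mathbf a+\rho^2\int_{E_\theta}\bigl(|v|^p+|v|^{p-1}|a|\bigr). \tag{3.5}$$

Step 4. Write $a=Fx_1-Fx_0+n$, where $nv\ge0$ a.e. Then
$$\int|v|^{p-1}|a|\le\|v\|^p+\langle n,\psi(v)\rangle\le\|v\|^p+\langle a,\psi(v)\rangle .$$
Each point of $\Omega_0$ belongs to $E_\theta$ for an interval of values of $\theta$ of length $\rho$. Integrating (3.5) in $\theta$ therefore gives
$$\int_{\Omega_0}w\lesssim\rho\|v\|^p+\rho^{-2}\Bigl(\int_{1/8}^{5/8}\mathcal E'_\theta(\mathbf x)\mathbf a\,d\theta+\langle a,\psi(v)\rangle\Bigr).$$
Any three real numbers, not all equal, can be labelled so that $\frac12\le\phi\le1$. Summing over the permutations proves (iii). □

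To treat (1.2) and (1.3) together, call a curve $x$ in $C$ an *$(h,V)$-trajectory* if it is $V$-Lipschitz and, for a.e. $t$, there is $\hat x(t)\in C$ with
$$-\dot x(t)\in A\hat x(t),\qquad\|x(t)-\hat x(t)\|\le hV .$$
Write
$$d_s(t)=\|x(t)-x(t-s)\|,\qquad\Lambda(\tau)=\min\{\tau,\tau^{1/3}\},\qquad\nu=\gamma/(5p),$$
with $\gamma$ as in Lemma 2.4.

**Lemma 3.2** *Let $0<\varepsilon\le1$ and $s,\tau>0$ satisfy $h\le s\le\varepsilon\Lambda(\tau)$ and $h^{q-1}\tau\le\varepsilon s^q$. Every $(h,V)$-trajectory on $[r-2s,r+7\tau]$ satisfies*
$$\frac{d_s(r+7\tau)}s\le\frac{d_{2s}(r)}{2s}+M_1\varepsilon^\nu V,$$
*where $M_1$ depends only on $p$.*

*Proof* After a dilation of $X$ we may assume that $V=1$. Put $K=\lceil\varepsilon^{-\nu}\rceil$ and $\ell=(2K+2)s$, so that $\ell\le6s/\varepsilon\le6\tau$.

Step 1. We find a small second difference. Fix $b_0,b_1,b_2\in[0,2K+2]$ and let $\mathbf x(t)=(x(t+b_is))_i$. Apply Lemma 3.1(iii) at $\hat{\mathbf x}(t)$, and use (ii) to return to $\mathbf x(t)$. Since $[\mathbf x],[\hat{\mathbf x}]\le3\ell$,
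$$W(\mathbf x,\dot{\mathbf x})+\rho^{-2}\frac d{dt}\mathcal E(\mathbf x)\lesssim\rho\ell^p+\rho^{-2}\ell^{p-q}h^{q-1}\le\ell^p\bigl(\rho+\rho^{-2}\tau^{-1}\bigr).$$
Take $\rho=\rho_0\min\{1,\tau^{-1/3}\}$ and integrate. By (i),
$$\frac1\tau\int_r^{r+\tau}W(\mathbf x,\dot{\mathbf x})\,dt\lesssim\frac{\ell^p}{\Lambda(\tau)}. \tag{3.6}$$

By Fubini's theorem, $x$ has a representative with $x(\cdot)(\omega)\in W^{1,p}$ for a.e. $\omega$. Apply Lemma 2.4 to $f(b)=s^{-1}x(t+bs)(\omega)$. Integrating (3.6) in $b_0,b_1,b_2$, we find $t\in[r,r+\tau]$ such that
$$\int_\Omega\mathcal W\lesssim\frac{K^3s^{1-p}\ell^p}{\Lambda(\tau)}\lesssim K^{p+3}\varepsilon .$$
Also $\int_\Omega\mathcal N^p\le2K+2$, and $g(0),g(2K+1)$ have norm at most $1$ in $X$. With $t'=t+(K+2)s\le r+7\tau$, Hölder's inequality gives
$$\frac{\|x(t')-2x(t'-s)+x(t'-2s)\|}s\lesssim K^{-1}+K^4\varepsilon^{5\nu}\lesssim\varepsilon^\nu .$$
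Consequently $d_s(t')/s\le d_{2s}(t')/(2s)+O(\varepsilon^\nu)$.

Step 2. We pass to the endpoints. For $\sigma\in\{s,2s\}$, accretivity at $\hat x(t),\hat x(t-\sigma)$ and (2.1) give
$$\frac d{dt}\,d_\sigma(t)^p\lesssim s^{p-q}h^{q-1}\le\varepsilon s^p/\tau .$$
Thus $d_{2s}(t')\le d_{2s}(r)+O(s\varepsilon^{1/p})$ and $d_s(r+7\tau)\le d_s(t')+O(s\varepsilon^{1/p})$. Since $\nu\le1/p$, the lemma follows. □

**Lemma 3.3** *There is $\delta=\delta(p)\in(0,\frac1{24}]$ with the following property. Let $x$ be an $(h,V)$-trajectory on $[0,\Theta]$ whose range has diameter at most $\Delta$, and let $s=2^{-J}\delta\Lambda(\Theta)$ for an integer $J\geq0$. Assume either*

(a) $h=0$, *or*

(b) $\Theta\ge1$, $s\ge\delta$ *and* $h^{q-1}\Theta^{1-q/3}\le\delta^{q+1}$.

*Then*
$$\frac{d_s(\Theta)}s\le\frac\Delta{\delta\Lambda(\Theta)}+\frac V8 .$$

*Proof* Define $s_j,\varepsilon_j,\tau_j$ by
$$s_j=2^{-j}\delta\Lambda(\Theta),\qquad\varepsilon_j=20\delta\,2^{-j/6},\qquad\Lambda(\tau_j)=2^{-5j/6}\Lambda(\Theta)/20,$$
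so that $s_j=\varepsilon_j\Lambda(\tau_j)$. Choose $\delta$ with $M_1\sum_{j\ge1}\varepsilon_j^\nu\le\frac18$.

Since $\Lambda^{-1}(y)=\max\{y,y^3\}$, we have $\tau_j\le2^{-5j/6}\Theta/20$ and hence $7\sum_{j\ge1}\tau_j\le\Theta/2$. The times $r_J=\Theta$, $r_{j-1}=r_j-7\tau_j$ therefore lie in $[\Theta/2,\Theta]$.

In case (b) we have $2^J\le\Theta^{1/3}$. For $j\le J$ this gives $\tau_j\le2^{-5j/2}\Theta$, and so
$$h\le\delta\le s_j,\qquad h^{q-1}\tau_js_j^{-q}\le\delta2^{-j/2}\le\varepsilon_j .$$
In both cases, then, Lemma 3.2 applies with $(s_j,\tau_j,\varepsilon_j,r_{j-1})$ for $1\le j\le J$. Add the resulting inequalities and use $d_{s_0}(r_0)\le\Delta$. □

**Theorem 3.1** *Let $C$ be an order interval in real $L^p$, $1<p<\infty$, $p\ne2$. Let $F:C\to X$ be accretive and $L$-Lipschitzian, and let $z$ solve (1.1). Then every solution of (1.2) satisfies*
$$\|\dot x(t)\|\le M_p\|x_0-z\|\max\{t^{-1},L^{2/3}t^{-1/3}\}\qquad\text{for a.e. }t>0,$$
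*where $M_p$ depends only on $p$. Consequently $x(t)$ converges weakly to a solution of (1.1).*

*Proof* Rescale time so that $L=1$. Put $R=\|x_0-z\|$, so that $\|x(t)-z\|\le R$, and let $V(t)$ be the Lipschitz constant of $x$ on $[t,\infty)$.

Each $d_s$ is nonincreasing. Lemma 3.3(a) on $[t,2t]$, with $J\to\infty$, therefore gives
$$V(2t)\le\frac{2R}{\delta\Lambda(t)}+\frac{V(t)}8 .$$
So $Z(t)=\Lambda(t)V(t)$ satisfies $Z(2t)\le4R/\delta+Z(t)/4$. Since $Z(t)\to0$ as $t\to0$, iteration gives $Z\le6R/\delta$. This is the stated bound.

By Lemma 2.3, $x(n)$ converges weakly to some $\bar x=S_1\bar x$. So does $x(t)$, since $x(t)-x(\lfloor t\rfloor)\to0$. The trajectory of $\bar x$ is periodic and its speed tends to zero. Hence it is constant, and $0\in A\bar x$. □

**Theorem 3.2** *Let $C$ be an order interval in real $L^p$, $1<p<\infty$, $p\ne2$. Let $T:C\to C$ be a pseudo-contraction with a fixed point $z$, and let $I-T$ be $L$-Lipschitzian with $L\ge1$. For a nonincreasing positive sequence $(t_n)_{n<N}$, $N\le\infty$, put $h_n=Lt_n$ and $\sigma_n=1+\sum_{k<n}h_k$. There are $\varepsilon_p,M_p>0$, depending only on $p$, such that the condition*
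$$\sum_{n<N}h_n^q\sigma_n^{-q/3}\le\varepsilon_p \tag{3.7}$$
*implies, for the sequence (1.3) and every finite $n\le N$,*
$$\|x_n-Tx_n\|\le M_pL\|x_0-z\|\,\sigma_n^{-1/3}. \tag{3.8}$$
*If also $N=\infty$ and $\sum t_n=\infty$, then $x_n$ converges weakly to a fixed point of $T$. In particular, with $\kappa_q=(3-q)/(2q)$:*

(i) *$n$ steps of size $cL^{-1}n^{-\kappa_q}$, with a suitable $c=c(p)>0$, give $\|x_n-Tx_n\|\lesssim L\|x_0-z\|\,n^{-(q-1)/(2q)}$;*

(ii) *the steps $t_n=cL^{-1}(n+1)^{-\kappa}$, with $\kappa_q<\kappa\le1$ and $0<c\le c(p,\kappa)$, give weak convergence and residual $O(n^{-(1-\kappa)/3})$.*

*Proof* Put $F=(I-T)/L$, so that $x_{n+1}=x_n-h_nFx_n$. We may assume that $\|x_0-z\|=1$. Let $\Gamma=12/\delta$, and choose $\varepsilon_p\le1$ with
$$C_q\Gamma^q\varepsilon_p\le1,\qquad4\varepsilon_p^{1-1/q}\le\delta^{q+1}.$$
Condition (3.7) gives $h_k\le\varepsilon_p^{1/q}\le1$, so the iterates stay in $C$. By monotonicity it also gives $h_k^{q-1}\sigma_k^{-q/3}(\sigma_k-1)\le\varepsilon_p$. Thus
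$$h_k^{q-1}\sigma_k^{1-q/3}\le2\varepsilon_p^{1-1/q}. \tag{3.9}$$
Let $x(t)$ be the piecewise affine curve with $x(\sigma_k)=x_k$.

Step 1. We prove $\|Fx_n\|\le\Gamma\sigma_n^{-1/3}$ by induction. Assume it for all indices below $n$. Lemma 2.2 and accretivity give
$$\|x_{k+1}-z\|^q\le\|x_k-z\|^q+C_qh_k^q\|Fx_k\|^q,$$
so $\|x_k-z\|\le2$ for $k\le n$. In particular $\|Fx_n\|\le2$, which suffices if $\sigma_n\le4$.

Otherwise put $\Theta=\sigma_n/2$. Every step $k<n$ meeting $[\Theta,2\Theta]$ has $\sigma_k\ge\sigma_n/4$. On this interval $x$ is therefore an $(h,V)$-trajectory with $V=2\Gamma\sigma_n^{-1/3}$, and (3.9) gives $h^{q-1}\Theta^{1-q/3}\le\delta^{q+1}$.

Apply Lemma 3.3(b) with $\delta\le s<2\delta$. On $[\sigma_n-s,\sigma_n]$ we have $\|\dot x(t)+Fx_n\|\le(s+h)V\le V/8$. Hence
$$\|Fx_n\|\le\frac{d_s(\sigma_n)}s+\frac V8\le\frac4{\delta\Theta^{1/3}}+\frac V4\le\Gamma\sigma_n^{-1/3}.$$
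This proves (3.8).

Step 2. We prove weak convergence. Fix $m$ and let $y(t)=S_{t-\sigma_m}x_m$. Then $\|\dot y(t)\|\lesssim t^{-1/3}$, by Lemma 2.1 and Step 1 for $t\le2\sigma_m$, and by Theorem 3.1 afterwards. For $k\geq m$ and $t\in[\sigma_k,\sigma_{k+1}]$, accretivity at $x_k,y(t)$ and (2.1) give
$$\frac d{dt}\|x(t)-y(t)\|^p\lesssim\sigma_k^{-1/3}\bigl(h_k\sigma_k^{-1/3}\bigr)^{q-1}.$$
Therefore
$$\sup_{t\ge\sigma_m}\|x(t)-y(t)\|^p\lesssim\sum_{k\ge m}h_k^q\sigma_k^{-q/3}\longrightarrow0\qquad(m\to\infty).$$
By Theorem 3.1, $y(t)$ converges weakly to a solution $z_m$ of (1.1). Testing (1.1) with $Tz_m$ shows that $Tz_m=z_m$. Every weak cluster point of $(x_n)$ is thus the norm limit of $(z_m)$. So the cluster point is unique and is fixed by $T$.

Step 3. For nonincreasing $h_k\le1$ we have $\sigma_k\ge(k+1)h_k$. The sum in (3.7) is then at most $\sum_{k<N}h_k^{2q/3}(k+1)^{-q/3}$, and (i) and (ii) follow. □

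**Theorem 3.3** *Let $1<p<\infty$, $p\ne2$ and $2<\alpha<1+\min\{p,p'\}$. There are a bounded linear accretive operator $F$ on $L^p(0,\infty)$ and $c>0$ such that, with $T=I-F$:*

(i) *$\|Fe^{-tF}\|\ge ct^{-1/\alpha}$ for $t\ge1$;*

(ii) *for each $n\ge1$ there is a unit vector $x_0$ for which (1.3) gives $\|x_n-Tx_n\|\ge cn^{-1/(2\alpha-2)}$, whatever the steps;*

(iii) *if $t_n=t_0(n+1)^{-\kappa}$ with $0<t_0\le1$ and $0\le\kappa<\frac{\alpha-2}{2\alpha-2}$, then (1.3) is unbounded for some $x_0$.*

*Proof* Step 1. Let $p<2$. On $\mathbb T_N$ put
$$Bu(x)=\tfrac12\bigl(u(x+1)-u(x-1)\bigr),\qquad D_1=D(I+D)^{-1}.$$
For a trigonometric polynomial $u$, let $\tilde u=(I+D)^{-1}u$. Lemma 2.5 gives $\|\tilde u\|\le\|u\|$, so $\|D_1\|\le2$. Define
$$\Xi(a,b)=b\psi(a)-a\psi(b)-\tfrac{2-p}p\bigl(|b|^p-|a|^p\bigr).$$
Then $\Xi(1,1+s)=O(s^3)$. Since $2<\alpha<3$, homogeneity and compactness give
$$|\Xi(a,b)|\lesssim|\Phi(a)-\Phi(b)|^\alpha\lesssim(a-b)(\psi(a)-\psi(b)).$$
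We have $2\langle Bu,\psi(u)\rangle=\int\Xi(u(x),u(x+1))\,dx$. Using Lemma 2.5 again,
$$\begin{aligned}
|\langle Bu,\psi(u)\rangle|&\lesssim\int|\Phi(u(x+1))-\Phi(u(x))|^\alpha dx\\
&\lesssim\int|(\Phi\circ\tilde u)'|^\alpha+\int|\Phi(u)-\Phi(\tilde u)|^\alpha\\
&\lesssim\langle D\tilde u,\psi(\tilde u)\rangle+\langle u-\tilde u,\psi(u)-\psi(\tilde u)\rangle=\langle D_1u,\psi(u)\rangle .
\end{aligned}$$
By density, $F_N=B+MD_1$ is accretive on $L^p(\mathbb T_N)$ for some $M\ge1$ independent of $N$.

For $p>2$, let $F_N$ be the adjoint of the operator constructed for $p'$. It is accretive, since the adjoint of a contraction semigroup is contractive. In both cases let $F=\bigoplus_NF_N$, acting on the $\ell^p$-sum of the spaces $L^p(\mathbb T_N)$, which we identify with $L^p(0,\infty)$.

Step 2. Put $\xi=1/N$. On the functions $\operatorname{Re}(\zeta e^{i\xi x})$, whose norm is proportional to $|\zeta|$, the operator $F_N$ multiplies $\zeta$ by
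$$\lambda=\pm i\sin\xi+\frac{M\xi^\alpha}{1+\xi^\alpha}.$$
Here $|\lambda|\ge\xi/2$ and $0\le\operatorname{Re}\lambda\le M\xi^\alpha$. Taking $N=\lceil t^{1/\alpha}\rceil$ proves (i).

For every real $t$,
$$|1-t\lambda|^2\ge1-(\operatorname{Re}\lambda)^2/|\lambda|^2\ge1-4M^2\xi^{2\alpha-2}.$$
Taking the least $N$ with $4M^2\xi^{2\alpha-2}\le1/(2n)$ proves (ii).

For (iii), take the least $N$ with $16M\xi^{\alpha-2}\le t_n$. Then $|1-t_k\lambda|^2\ge1+t_n^2\xi^2/8$ for $k\le n$, so
$$\Bigl\|\prod_{k\le n}(I-t_kF)\Bigr\|^2\gtrsim n\,t_n^{(2\alpha-2)/(\alpha-2)}\longrightarrow\infty .$$
The uniform boundedness principle completes the proof. □

**Remark 3.1** We close by comparing these theorems with earlier work and stating their limits.

(i) In contrast with [2, 3], the pseudo-contraction need not be strict and the Mann step need not be nonexpansive. In contrast with [7, 8], the results are quantitative, nonlinear and independent of the dimension.

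(ii) As $p\to2$, Theorem 3.3 allows $\alpha\to3$, and its three exponents tend to $1/3$, $1/4$ and $1/4$. So the exponent $1/3$ in Theorem 3.1 cannot be increased for all $p\ne2$, even with constants depending on $p$. For $p>2$, Theorem 3.2 has rate $n^{-1/4}$ and threshold $\kappa_q=1/4$, and neither can be improved for all $p>2$.

(iii) For a fixed $p$, the best exponent for the flow lies between $1/3$ and $1/(1+\min\{p,p'\})$. Its exact value is left open, as is the extension to arbitrary sunny nonexpansive retracts. We do not claim that Theorem 3.2 is optimal for $p<2$. The lower bounds concern (1.2) and (1.3) only, and do not apply to anchored or multistep schemes.
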